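# Convergent tabu search can be slower than enumeration by a power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the basic convergent tabu search based on recency memory can be slower than exhaustive enumeration by a fixed power, even on problems without constraints. There is a constant γ > 0 such that, for all sufficiently large d, some objective function on the n = 2^d binary vectors and some starting solution force the single-flip search to make n^{1+γ} moves before it reaches the optimum. The objective is a general function, and our γ is very small. The proof constructs a periodic trajectory whose visiting frequency doubles a number of times proportional to d. A short entropy argument gives the upper bound 21n^{5.33}, so the worst-case number of moves per solution is 2^{Θ(d)}.

*Keywords:* Tabu search; Recency memory; Aspiration by Default; Hypercube; Cover time

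## 1. Introduction

We consider the unconstrained zero-one problem

(P) Minimize c(x) subject to x ∈ X = {0,1}^d,

where c is an arbitrary real function, and we write n = 2^d. The neighborhood N(x) consists of the d vectors that differ from x in one component. A neighborhood search is thus a walk on the d-dimensional cube.

When every neighbor has been visited, the Aspiration by Default rule of tabu search selects the one visited least recently. Glover [1] conjectured that a rule of this kind guarantees finiteness, and Hanafi [2] proved it. Glover and Hanafi [3] obtained the bound 2^n on the number of moves for every connected neighborhood. Their experiments on binary vectors suggest something far better: up to d = 19, the search never needed more than 2.6n moves. It is natural to ask whether, in this basic setting, guaranteed convergence costs essentially no more than enumeration.

Earlier results do not decide the question. Akash et al. [4] showed that the rule can take exponential time on specially designed graphs of maximum degree three. Bonato et al. [5] studied it under the name *robot crawler*. Their bound in terms of degree and diameter gives n(d+1)^d on the cube. We know of no previous superlinear lower bound for the cube.

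We show that the answer is negative: for large d, a suitable objective function forces n^{1+γ} moves. The plan of chaining devices that each multiply the visiting frequency comes from the examples in [3,4] and from Cooper et al. [6]. In those examples the graph is built for the purpose and has very small cuts. In the cube no edge can be omitted, so the frequency must change consistently across cuts with exponentially many nodes.

Section 2 states the bounds, proves the upper one, and reduces the lower one to the construction of a periodic walk. Section 3 builds a device of fixed size, and Section 4 uses it to double the length of such a walk. Section 5 compares the result with other approaches, and Section 6 discusses practical considerations.

## 2. Bounds for convergent tabu search (CTS)

### 2.1. Assumptions and results

Let Time(x) be the latest iteration at which x was visited.

**Initialization assumption (IA).** The memory is initially empty, apart from the starting solution.

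**Method assumption (MA).** The search moves to an unvisited neighbor of least cost if there is one, and otherwise to the neighbor with the least value of Time.

This is the method CTS-Simple of [3], with its free choices guided by c.

**Theorem 1.** *There are constants γ > 0 and d₀ with the following property. For every d ≥ d₀ there are an injective function c on {0,1}^d and a starting solution from which CTS makes at least n^{1+γ} moves without visiting the optimum or any of its neighbors.*

**Theorem 2.** *However the choices among unvisited neighbors are made, CTS visits all of {0,1}^d within 21n^{5.33} moves.*

**Proof of Theorem 2.** Suppose that x₀,…,x_T avoids a node z. Let v occur k ≥ 1 times in this sequence, and choose τ uniformly among those k iterations. Let G_x be the number of visits to x before τ, and let H(x) be its entropy. Then H(z) = 0 and H(v) = ln k.

Let O_x count the t ∈ [τ,T] with x_t = x and x_{t+1} ∉ {x_τ,…,x_t}. Each node is entered in this way at most once, an observation in the spirit of Kac's recurrence lemma [7]. Hence, for every set S,

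Σ_{x∈S} O_x ≤ |N(S)|.  (1)

For y ∈ N(x), let R count the visits to x in [τ,T] that precede every visit to y in that interval. By MA, R ≤ O_x. Also, G_x + R is a function of G_y. A nonnegative integer variable of mean μ has entropy at most 1 + ln(1+μ), so

H(x) ≤ H(y) + 1 + ln(1 + E O_x).  (2)

By (1) and concavity, the average of 1 + ln(1 + E O_x) over any Hamming sphere of radius j is at most

h_j = 1 + ln(1 + j/(d−j+1) + (d−j)/(j+1)) ≤ 1 + ln[(d+1)²/((j+1)(d−j+1))].

Sum (2) along a random shortest path from z to a uniformly random node, followed by a random shortest path to v. Each path has a length L distributed as Bin(d,½). Since h_j = h_{d−j},

ln k ≤ Σ_j h_j (Pr[L ≥ j] + Pr[L > j]) = Σ_j h_j ≤ 3(d+1).

Summing over v gives T + 1 ≤ 2^d e^{3(d+1)} < 21n^{5.33}. □

### 2.2. Legal tours

A *tour* of a graph is a closed walk through all its nodes, repeated periodically in both directions of time. The *window* of a move x → y is the part of the walk between the previous visit to its head y and the move. The move is *legal* if every other neighbor of x is visited in its window. A tour is legal if all its moves are. In particular, a move into a node visited once per period is always legal.

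**Lemma 1.** *Suppose a legal tour of the cube has L consecutive moves that avoid z and N(z). Then CTS follows these moves for some injective c minimized at z.*

**Proof.** At the start of these moves, order the nodes by their most recent visits in the tour, and let c increase in that order. Suppose CTS has followed the tour up to the move x → y. If CTS has not visited y, then y is the cheapest unvisited neighbor. Otherwise CTS has visited every other neighbor since y. In both cases it selects y. Finally, making c(z) the least value affects none of these choices. □

We shall repeatedly extend a legal tour to a larger part of the cube, so that the old tour is performed twice in each new period. This requires a layer of nodes that are visited twice although they have neighbors visited once. We call it a *wall*. It also requires a *driver*, which leads the walk through the wall differently in the two half periods while letting it repeat the same route elsewhere.

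## 3. A wall and its driver

Nothing in this section depends on d.

### 3.1. Times and phases

Represent one period by the circle ℝ/ℤ. A *run* is a path or cycle that is traversed, in order, at a single instant. Each node will have two or three distinct visiting times, which divide the circle into its *gaps*.

The *arc* of a move is the open arc from the time of the previous visit to its head to the time of the move. Visits at times in the arc belong to the window. Visits at its endpoints are examined separately.

A *shaft* is a path traversed once in each direction per period. Each end node leaves by the shaft and is re-entered from it at its next visit. The head of a move along a shaft was therefore last visited during the opposite traversal, just before the tail. If the tail is visited twice per period, the window includes everything since the tail's previous visit.

A *phase* is a point φ of ℝ/½ℤ, regarded as the pair of times φ and φ + ½. It is *compatible* with a node x if

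- each of the two open semicircles bounded by this pair contains a visiting time of x, and
- the arc of every move out of x contains a member of the pair.

An open arc I of length less than ½ *excludes* the phases that have no member in I. These form a set of measure ½ − |I|.

### 3.2. The wall

Let M = 4⁶, and call 1/M of a period a *tick*. Number the nodes of the 12-cube, viewed as ℤ₄⁶, by the modular Gray code [8]. The integer with base-four digits m₆…m₁ denotes the node (m₆, m₅−m₆, …, m₁−m₂).

Cyclically consecutive numbers denote adjacent nodes. Every edge, taken in one of its directions, adds 1 modulo 4 to each of m₁,…,m_j for some j. It therefore changes the number, modulo M, by an odd amount of absolute value at most M/3.

The wall is the 24-cube P, whose nodes we can now write as p = (j,i) ∈ ℤ_M². Represent δ = i − j in the range −M/2+3,…,M/2+2, and put θ = j + δ/2. Partition P into *strips* according to δ:

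- two *wide* strips, namely the *main* strip {−1,0,1} and {M/2, M/2+1, M/2+2};
- the *narrow* strips {2,3},…,{M/2−2, M/2−1} and {−3,−2},…,{−M/2+3, −M/2+4}.

For a strip, let μ be the mean of its values of δ. Give the strips distinct dyadic numbers ω ∈ [0,¼), with ω = 0 for the main strip. Put o = ω for wide strips and o = ω − (M/4) sign μ for narrow ones.

In each strip, *row run* j visits the nodes (j,·) in order of decreasing δ. *Column run* i visits the nodes (·,i) in order of increasing δ. Their times, in ticks, are respectively

a = j + μ/2 + o  and  b = i − μ/2 + o + M/2,

except that the column runs of the main strip are delayed by ¼ tick.

Each node p thus has two times a(p) and b(p), and its gaps differ from M/2 by at most 5/4 ticks. Different strips have no time in common. Only the row runs of the main strip occur at integer ticks.

A node whose δ is extreme in its strip is a *border node*. It ends one run and starts another. Attach a shaft to it, by which the first run leaves and the second arrives. The time from leaving to returning lies between M/2 − 5/4 and M/2 − 1/2 ticks.

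Finally, put ζ(p) = ⌊b(p)⌋ if δ is the largest value in its strip, and ζ(p) = ⌊a(p)⌋ otherwise. The once-visited neighbors of p will be visited at tick ζ(p).

**Lemma 2.**

(a) *The window of each move out of p ∈ P includes everything since the previous visit to p. It contains a visit to every neighbor of p in P other than its head.*

(b) *The arcs of both moves out of p contain ζ(p), with one exception: for p = (j,j) and p = (j,j−1), the row move takes place at ζ(p) = j itself.*

(c) *The arc of the move (j,j) → (j,j−1) contains ζ(q) for every neighbor q ≠ (j,j) of (j,j−1) in P.*

**Proof.** (a) The arc of a move inside a strip begins one tick before the previous visit to p. Together with the property of shafts, this gives the first assertion.

Neighbors in the same strip differ by ±1 in one index. Consider the move out of p = (j,i) at a(p). If they belong to the strip, (j,i+1) is visited at b(p) + 1 and (j−1,i) at a(p) − 1, both in the arc. The nodes (j,i−1) and (j+1,i) belong to the strip only when the former is the head. The arc then contains b(p), when the latter is visited. The move at b(p) is symmetric.

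In a narrow strip, all arcs have length M/2 + 1/2 and no gap is longer. Since different strips share no times, this settles neighbors in different narrow strips. The two wide strips are not adjacent.

Modulo M/2, the times of a node in a wide strip are within one tick of θ, and those of a node in a narrow strip are within one tick of θ + M/4. Along an edge, θ changes by at most M/6 modulo M/2. The visits to two adjacent nodes of these kinds therefore alternate, and the first assertion applies.

(b) If δ is not the largest value in its strip, the arc of the column move starts at a(p) − 1, and the arc of the row move ends at a(p). Both contain (a(p)−1, a(p)), and the first contains a(p). If δ is the largest value, interchange rows and columns and use that b(p) is not an integer.

(c) The arc is (j − M/2 − ¾, j). The only such q in the main strip is (j−1,j−1), and ζ(q) = j − 1. Every other q has even δ and lies in a narrow strip. Its δ is the smaller value of the strip if μ > 0, and the larger if μ < 0. In both cases ζ(q) is within two ticks of θ(q) − M/4 modulo M, hence within M/6 + 3 of j − M/4. □

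By (a), a phase is compatible with p, and with the interior nodes of its shaft, unless the shorter gap of p excludes it.

### 3.3. The driver

A *line node* has a predecessor, a successor, a shaft, an *arrival time* t and a *lag* λ ∈ (0,1). At time t it is entered from its predecessor and leaves by its shaft. At its *departure time* t − λ it is entered from its shaft and leaves for its successor.

A *link* is a path of 23 line nodes with dyadic lags in [0.45, 0.5), in which the departure time of each node is the arrival time of the next. The sum of the lags can be any dyadic number in (10.35, 11.5). A link can therefore join a move out of one node at any dyadic time to a move into another node at any dyadic time.

We first form a prototype, consisting of the wall and the following parts.

1. Take a square s, u, w, σ and a further node m. A path from m to u, called the *wire*, is traversed at times 0 and ½. Each traversal is followed by the move u → s.

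2. At time 0, the node s leaves by a shaft whose next node is σ, and it is re-entered at time ¼. One link joins s at time ¼ to m at time ½. Another joins s at time ½ to m at time 0.

3. The node w is visited at 1/16, 7/16 and 3/4. It has three shafts, one for each gap. The edges uw and σw are never traversed.

4. Each shaft of P, s or w is left at some time t and returns at t + λ, where ¼ ≤ λ < ½. Its far end is a line node, called a *port*, with arrival time t + λ and lag λ.

5. Each run of P, and each visit to w, extends through two shafts to a path between ports. List these paths as R₁,…,R_k. Use links to join the departure from the port of s to R₁, each R_i to R_{i+1}, and R_k to the arrival at the port of s.

Let K be a power of two that is a common denominator of all times and lags. Take K copies of the prototype, shifted in time by τ = 0, 1/K, …, (K−1)/K.

It remains to close the shafts of link nodes. If a link node h has lag λ, end the shaft of its copy h_τ at a new line node h\*_τ, whose successor is h\*_{τ+λ}. A run that enters the shaft of h_τ then emerges at h_{τ+λ}, exactly at the departure time of that node. The starred nodes have lag 1 − λ and form even cycles of length at least 32.

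Call the resulting graph Γ. The lengths of its shafts and wires are still free.

**Lemma 3.** *At each multiple of 1/K, the visits in Γ form a single closed run. Every move is legal in Γ.*

**Proof.** Disregard the copy index and the detours through starred nodes. The visits then follow one cyclic order: the wire, the shaft of s, the paths R₁,…,R_k with their links, the shaft of s again, a link, the wire again, and a link. At a given time, each visit in this order, including the detours, occurs in exactly one copy. This proves the first assertion.

The neighbor from which a node has just been entered always lies in the window. This settles nodes of degree two, and Lemma 2(a) settles the walls.

*Line nodes.* Normalize the departure time to 0, so that the arrival time is λ. The window of the move into the shaft contains the move to the successor, so the move into the shaft is legal.

The move to the successor has arc (−λ⁺, 0), where λ⁺ is the successor's lag, or ½ if the successor is m. A predecessor of lag λ⁻ is visited at λ and at λ + λ⁻. For starred nodes λ + λ⁺ > 1, so the first of these visits lies in the arc. For the other nodes,

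λ⁻ + λ < 1 < λ⁻ + λ + λ⁺,

because at most one of three consecutive nodes is a port. The second visit then lies in the arc.

If the predecessor is s, return to the times of the prototype. The arc contains ½ for the link entered at ¼, and it contains 0 for the link entered at ½. Both are visiting times of s.

*The node m.* The last node of the link that enters m at 0 is also visited in (0,½). The last node of the other link is also visited in (½,1). Both moves out of m are therefore legal.

*The node s.* The window of the move at 0 includes both moves from s into links. The arc of the move at ¼ contains (−0.2, ¼). This interval includes a visit to u at 0, and a visit in (0, 0.05] to the first node of the other link. The arc of the move at ½ contains ¼, when σ and the first node of the other link are visited.

*The nodes u and σ.* Their moves have arcs (½,1), (¼,½), (0,¼) and (¼,1). Each contains a visiting time of w.

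*The node w.* Each window includes the other two moves out of w. Each arc contains either 0 or both ¼ and ½, and hence visits to u and σ. □

### 3.4. Placing the driver in a cube

From now on P denotes the wall of copy 0. Delete it from Γ together with an initial segment of each of its shafts, so that the shaft of p now ends at a *terminal* t_p. The remaining graph D is the driver. Compatibility continues to refer to the moves in Γ.

**Lemma 4.** *For suitable path lengths and a suitable cube Y, the graph D is an induced subgraph of V = P × Y, and t_p has P-coordinate p. Moreover:*

(a) *For each shift τ < ½, the wire of copy τ has a move y′_τ → y_τ on a square y′_τ, y_τ, z_τ, z′_τ. The nodes z_τ and z′_τ lie outside D and have no other neighbors in D, and z_τ has even weight.*

(b) *The nodes v ∈ V can be given distinct phases φ(v), with φ(z_τ) = τ, so that φ(v) is compatible with the P-coordinate of v and with all neighbors of that coordinate in P.*

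(c) *If v is not one of the z_τ, then φ(v) is also compatible with v when v ∈ D, and with all neighbors of v in D when v ∉ D.*

**Proof.** Add the squares in (a) to D. The resulting graph consists of disjoint *cores*, joined by paths whose lengths are free. The cores are:

- the terminals, the added squares and the other copies of P;
- the cycles of starred nodes;
- the cycles of ports and links, whose lengths are multiples of 24;
- in each copy, the 48-cycle through s and m, with the square s, u, w, σ attached.

Each core embeds isometrically in a cube. Place the cores at mutual distance at least three, each with a constant P-coordinate, giving the terminals their prescribed P-coordinates and making each z_τ even.

A given phase is incompatible with at most six nodes of P for each value of δ. Since 25·6M < M², some p has τ compatible with p and with its 24 neighbors. Use such a p as the P-coordinate of the square containing z_τ.

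For a joining path from a to b, introduce three new coordinates e₁, e₂, e₃ of Y. Switch them on in this order, follow a shortest path to b + e₁ + e₂ + e₃, and switch them off in the same order. Counting the new coordinates shows that two embedded nodes at distance at most two in V have the same distance in the embedded graph. In particular, that graph is induced.

An outside node has at most two embedded neighbors. Otherwise three of them, with their pairwise common neighbors, would form an embedded 6-cycle. Such cycles occur only in copies of P. These are subcubes, and a subcube that contains two neighbors of a node contains the node.

We next bound the phases forbidden by (c). Up to finitely many points, the phases incompatible with a node of Γ are excluded by at most two arcs:

- for a line node, its own shorter gap and possibly that of its successor;
- for a wall node or an interior shaft node, its shorter gap;
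- for s, the arcs of its moves into links;
- for u, the arc (¼,½), shifted according to its copy.

Other nodes need no arc. All these arcs have length at least 0.45, except for the shifts of (0,¼), of (¼,½), and of the gaps of w. The gaps of w have length at least 5/16.

Consider two nodes of D with a common outside neighbor, so that they are at distance two in D. If at most one exceptional arc occurs among their arcs, they forbid measure at most ¼ + 3(0.05). Otherwise both nodes are adjacent to a copy of w, and each has only one arc. They cannot be u and σ, whose common neighbors are s and w. They thus forbid measure at most ¼ + 3/16.

Condition (c) therefore always forbids measure at most 7/16. Condition (b) forbids at most 25·5/(4M) < 1/16. The phases have total measure ½, so the remaining values φ(v) can be chosen, all distinct. □

## 4. Doubling the length of a tour

### 4.1. Cells, sites and splicing

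For large d, write the d-cube as Q × V × F, where the cube F has dimension ⌈log₂ 4d⌉. The cube Q has dimension q = d − O(log d).

The nodes of Q are called *cells* and are identified with subsets of {1,…,q}. The *level* of a node is the size of its cell, and its *position* is its V-coordinate. A *site* is a node of Q × V, and its *fibre* is the copy of F over it. Fix a Hamiltonian cycle of F and number its edges consecutively from 0.

Suppose two disjoint cycles use equally numbered edges in the fibres of adjacent sites. The usual exchange across a square *splices* them into one cycle. Unless stated otherwise, we use edge 4i when the sites differ in coordinate i.

A tree of sites thus yields a Hamiltonian cycle of the union of its fibres. All fibre edges whose numbers are not multiples of 4 survive. The nodes beyond any tree edge are visited consecutively. Fibres joined in the tree are traversed in opposite senses, so the sense depends only on the parity of the site.

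Let U_k be the subgraph induced by the levels k and above. Call a legal tour of U_k *extendable* if

- the nodes of level k, and the heads of all moves out of them, are visited once per period, and
- some move at level k uses fibre edge 2.

### 4.2. The doubling step

**Lemma 5.** *There is a constant ε > 0 such that the following holds for large d and 4 ≤ k ≤ εq. If U_{k+10} has an extendable tour W, then U_{k−4} has an extendable tour at least twice as long.*

**Proof.** The *height* of a node or cell is its level minus k.

*Step 1: Reserving cells.* Put r = 2|Y| + 3 and ℓ = ⌊q/7⌋. Color each cell by the sum of its elements modulo 6. For each cell x of height 0, fix ℓ coordinates outside x. Take them all congruent to 1 modulo 6 if x has color 0, and all congruent to 0 otherwise. This is possible for small ε.

An *option* for x is an r-subset I of these coordinates. It *reserves* the cells x ∪ J with J ⊆ I and 1 ≤ |J| ≤ 5. None of these cells has color 0. Options for different cells conflict if they reserve a common cell.

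A cell of height h ≤ 5 contains at most (k+5)^h cells of height 0. It is reserved by a fraction at most (r/ℓ)^h of the options of each. Choose ε so that (k+5)r/ℓ ≤ 2^{−r−1} for large d. The number of conflicts of an option is then at most half the number of options of a cell.

Haxell's theorem [9] states that if the nodes of a graph of maximum degree Δ are partitioned into classes of size at least 2Δ, then some independent set meets every class. We may therefore choose one option for each x without conflicts.

Every cell of height 1,…,5 has an upper neighbor of color 0, which is unreserved. For each reserved cell, fix such a neighbor as its *parent*. Heights 6 and 7 are unreserved, and they remain connected when a cell ρ of height 7 is removed. Hence the unreserved cells of heights 1,…,7 have a spanning tree 𝒯 in which ρ is a leaf.

*Step 2: Placing units.* Name the coordinates in the option of x as β₁, β₂, β₃ and α_{g,0}, α_{g,1} for g ∈ Y. Put x_g = x + α_{g,0} + α_{g,1}.

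For every x of height 0, g ∈ Y and f ∈ F, we place a copy of Γ, called a *unit*, all of whose nodes have F-coordinate f.

- Its wall lies in cell x, at the positions P × {g}.
- Its driver occupies the positions D in cell x_g + β₁ if f is even, and in cell x_g + β₂ if f is odd.
- The shaft of a border node p of parity π climbs to cell x + α_{g,π}. There it follows a shortest path in Y to position t_p. It then climbs through x_g to the driver.

The walls cover height 0. Each unit is induced, since shafts that share a cell of height 1 have nonadjacent P-coordinates, and terminals are nonadjacent.

We also have the following property.

(∗) Adjacent nodes of different units are wall nodes or interior shaft nodes belonging to the same p ∈ P. Hence they have the same visiting times.

Indeed, an edge in a P-direction never joins different units. Drivers of different units are not adjacent, because of the parity rule. A driver node is adjacent to a unit node of height 2 only if it is a terminal.

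Call the remaining nodes of heights 1,…,9 *fast*, and all nodes of heights −4,…,−1 *slow*.

*Step 3: A cycle through the fast nodes.* Choose |V| upper neighbors of ρ. The other cells of heights 8 and 9 remain connected. Take a spanning tree of the sites of these two heights in which each chosen cell forms a subtree attached by a single edge. Orient the resulting cycle so that it traverses fibre edge 2 in the opposite sense directly below a move of W on that edge at height 10.

For each v ∈ V, form a *zone* from the tree 𝒯 × {v}. Splice it through ρ to one of the chosen cells, using a different cell for each v. Assign these cells so that the zones occur in the cyclic order of their phases φ(v).

Now splice each fibre that lies in a reserved cell and consists of fast nodes to the corresponding fibre in the parent cell. At heights 1 and 2, every fibre consists entirely of unit nodes or entirely of fast nodes. Above these heights we make two exceptions.

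(i) Let v ∈ D. Abbreviate x_g + β₁ + β₃ to 13, and similarly for the other five cells obtained by adding some of β₁, β₂, β₃ to x_g. The fast nodes at position v in these six cells are covered by the paths

13, 123, 12, 2, 23 (f even)  and  13, 1, 12, 123, 23 (f odd).

Join these paths by the even-numbered fibre edges in cell 13 and the odd-numbered ones in cell 23. Splice the resulting cycle to the parent of cell 13.

(ii) In a driver cell, cover the two fibres at z_τ and z′_τ by a zigzag cycle that uses every edge between them. Splice it into the zone of z_τ, at the parent cell, using fibre edge 4i or 4i+1 as available. There are two such zigzags, and after splicing they cross each connecting edge in opposite directions. Choose the one that moves from z_τ to z′_τ for those f at which the cell holds a driver.

We obtain a Hamiltonian cycle C of the fast nodes. Traverse it twice per period, visiting the zone of v at the two times of its phase φ(v).

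*Step 4: Inserting W and the units.* Splice one period of W into each traversal of C, at the fibre edge chosen above.

For every unit and every shift τ < ½, replace the move z_τ → z′_τ in its driver cell, at its value of f, by

z_τ → y_τ → ⋯ → y′_τ → z′_τ.

The middle part is the unit's closed run for the current time, τ or τ + ½, opened at y′_τ → y_τ. Every run of every unit is now performed at its prescribed time.

The units are served in the same order at all times. To see this, recall that all z_τ have the same parity. Their zones therefore traverse the part of 𝒯 beyond the leaf ρ from the same starting point, in the same sense and with the same zigzags. The presence or absence of other leaves does not change this order.

*Step 5: Inserting the slow nodes.* Partition the cells of heights −3 and −4 into M connected sets, indexed by ℤ_M, each containing a cell of height −3. A spanning forest with M roots does this. Let *class* j consist of all sites in the j-th set, together with the sites of heights −1 and −2 whose P-coordinate p has ζ(p) = j.

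Fix a lower neighbor of the wall cell of the first unit served. In this lower cell, let e_j and e′_j be the nodes directly below that unit's wall nodes (j,j) and (j,j−1). Both lie over class j.

The sites of heights −1 and −2 with P-coordinate (j,j−1) form a connected set. So does the rest of class j. Form a cycle over each of these two sets, and splice the two cycles at the odd-numbered fibre edges incident with e_j and e′_j. Deleting the edge e_j e′_j leaves a path from e_j to e′_j through all nodes over class j.

Insert this path in place of the move (j,j) → (j,j−1) of the first unit, at tick j. We now have a tour of U_{k−4} that performs W twice and visits each slow node once.

*Step 6: Legality.* We check every kind of move.

*Moves into slow nodes.* These are legal because their heads are visited once per period.

*The move out of e′_j.* Its window starts at the first unit's column visit to (j,j−1). The other upper neighbors of e′_j are copies of (j,j−1) in other units, which are served later at that same time. The node e_j, and the slow neighbors with the same P-coordinate as e′_j, lie on the path just completed. Lemma 2(c) covers the remaining neighbors.

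*Moves within a unit.* Lemma 3 covers the neighbors in the same unit. Opening a run affects only the move out of y_τ. Its window still contains y′_τ, visited at the end of the run half a period earlier, and also z_τ.

For a neighbor in another unit, apply (∗). The window includes everything since the previous visit to the tail. The fixed order of service makes the two nodes alternate, so the neighbor is visited in the window.

Apart from the pairs y_τ, z_τ and y′_τ, z′_τ, a fast neighbor of a unit node is visited at a phase compatible with that node, by Lemma 4. Here a fast node at a position v ∈ D can be adjacent to a driver node only at the same position. Also, a node at z′_τ that was transferred to another zone in (ii) has no unit neighbor other than y′_τ.

The slow neighbors of a wall node p are visited at tick ζ(p), so Lemma 2(b) applies. In the exceptional case of that lemma, the slow path precedes the row move because it was inserted in the first unit. The only row move that it would not precede is the one it replaced.

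*Moves out of fast nodes, and the moves y′_τ → z′_τ.* The fast nodes and the nodes y_τ, y′_τ occur in the same order in both half periods. The head of each of these moves is visited once per half period. Its window therefore contains all the other nodes just listed, and all other nodes of U_{k+10}.

The predecessor of y′_τ has just been visited. Any remaining neighbor is a unit node adjacent to a fast tail. That tail has height at most 4, so the arc of its move is a semicircle bounded by its phase. Compatibility supplies the required visit.

*Moves out of U_{k+10}.* The order of visits within U_{k+10} is unchanged. Only nodes of height 10 have new neighbors. Their moves lead to nodes visited once per half period, so their windows contain all these neighbors.

The tour is therefore legal. It is extendable because the nodes of height −4 and their neighbors are slow, and their fibres retain edge 2. □

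### 4.3. Proof of Theorem 1

We may assume ε < ¼. Put k₀ = ⌊εq⌋. The sites of U_{k₀+10} are connected, so splicing gives a Hamiltonian cycle of this graph. It is an extendable tour of length at least n/2.

Apply Lemma 5 with k = k₀, k₀ − 14, k₀ − 28, …, as long as k ≥ 6. After J ≥ εq/14 − 1 applications, we have an extendable tour of some U_h with h ≥ 2. Its length is L ≥ 2^{J−1}n.

Splice a Hamiltonian cycle of the levels below h into this tour at fibre edge 2. Every move out of a node of level at most h then enters a node visited once per period. The result is a legal tour of the whole cube.

This tour contains L − 1 consecutive moves within U_h. They avoid any node z of level 0, as well as N(z). Since q = d − O(log d), we have L − 1 ≥ n^{1+ε/15} for large d. Lemma 1 completes the proof, with γ = ε/15. □

**Remark.** The function c serves only to order the unvisited nodes. Hence the maximum robot crawler number [5] of the d-cube is also at least n^{1+γ} for large d.

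## 5. Comparisons with other approaches

The tabu tree search of [3] makes the same moves as CTS until no unvisited neighbor is available, and it finishes within 2(n−1) moves. Theorem 1 shows that replacing its backtracking step by Aspiration by Default can cost a factor exponential in the number of variables.

The variant of [3] that stamps arcs instead of solutions is the rotor-router walk, in which each node uses its outgoing arcs in rotation. Yanovski et al. [10] bound its cover time by a constant times the product of the number of edges and the diameter. On the cube this is O(d²n). Stamping arcs and stamping solutions therefore lead to different worst-case powers of n.

A simple random walk on the cube reaches any given node in O(n) expected moves [11]. On the instances of Theorem 1, a search with no memory and no knowledge of c is thus faster than CTS, in expectation, by a factor of order at least n^γ.

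## 6. Practical considerations

Our lower bound is asymptotic. The constant γ is extremely small and d₀ is far beyond any experiment, so there is no conflict with the good behavior reported in [3]. We do not claim that the objective function has low degree or a short description.

The exact exponent, which lies between 1 + γ and 5.33, remains open. Our construction also does not cover random objectives or the look-ahead rules of [3].

The result does determine what kind of guarantee the basic recency rule can offer. It converges within a power of the enumeration time, but no bound of the form 2^d·poly(d), or even 2^{d+o(d)}, holds for all objectives. An implementation that needs such a bound must change the rule, for example by backtracking or by stamping moves.

## References

[1] F. Glover, Tabu search, Part II, ORSA J. Comput. 2 (1990) 4–32.

[2] S. Hanafi, On the convergence of tabu search, J. Heuristics 7 (2001) 47–58.

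[3] F. Glover, S. Hanafi, Tabu search and finite convergence, Discrete Appl. Math. 119 (2002) 3–36.

[4] A.K. Akash, S.P. Fekete, S.K. Lee, A. López-Ortiz, D. Maftuleac, J. McLurkin, Lower bounds for graph exploration using local policies, arXiv:1603.05944, 2016.

[5] A. Bonato, R.M. del Río-Chanona, C. MacRury, J. Nicolaidis, X. Pérez-Giménez, P. Prałat, K. Ternovsky, The robot crawler number of a graph, in: Algorithms and Models for the Web Graph (WAW 2015), Springer, 2015.

[6] C. Cooper, D. Ilcinkas, R. Klasing, A. Kosowski, Derandomizing random walks in undirected graphs using locally fair exploration strategies, Distrib. Comput. 24 (2011) 91–99.

[7] M. Kac, On the notion of recurrence in discrete stochastic processes, Bull. Amer. Math. Soc. 53 (1947) 1002–1010.

[8] D.E. Knuth, The Art of Computer Programming, Vol. 4A, Addison-Wesley, 2011, Section 7.2.1.1.

[9] P.E. Haxell, A note on vertex list colouring, Combin. Probab. Comput. 10 (2001) 345–347.

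[10] V. Yanovski, I.A. Wagner, A.M. Bruckstein, A distributed ant algorithm for efficiently patrolling a network, Algorithmica 37 (2003) 165–186.

[11] D.A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.
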